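# Stable Invexity and Existence of Efficient Solutions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove existence theorems for vector optimization problems on closed bounded subsets of reflexive Banach spaces, without convexity or weak lower semicontinuity. The objective is compactly Lipschitz and has a weighted sum that is bounded below. Efficient solutions exist if the stationary points of its linear perturbations of size $\lambda$, possibly combined with a fixed regularizer, are weakly efficient up to an error $o(\lambda)$. Invexity with a bounded kernel always gives the error $O(\lambda)$, and this is not enough. Reflexivity cannot be dropped, and the ball of perturbations cannot be replaced by a residual subset. We also prove existence, without perturbations, for invex functions with bounded kernel and closed bounded range, when the ordering cone is normal and the range space has a separable dual.

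*Key words:* Vector optimization, Efficiency, Invexity, Linear perturbations, Clarke generalized derivative.

## 1 Introduction

Existence of solutions is a basic question for the vector optimization problem (VP). In infinite dimension it is usually answered by weak compactness together with some form of weak lower semicontinuity, which in turn comes from convexity or quasiconvexity (see [3], [16]). Invexity [12] retains the property of convex functions that stationary points are optimal, and it is natural to ask whether this property can also produce solutions. Recent structural results on invex functions [4], [22] are finite-dimensional and leave this question aside.

Chen and Craven [6], Kazmi [14], and Santos, Rojas-Medar and Ruiz-Garzón [19] obtained existence theorems through variational inequalities. The last work treats invex, strongly compactly Lipschitz functions on reflexive spaces, and it assumes that certain sets built from the kernel are convex. This assumption forces every weighted sum of the objective to be quasiconvex (Remark 3.2), and without it the theorem is false (Example 4.6). So the nonconvex case requires another idea.

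Our objective is to show that the optimality of stationary points does produce solutions, provided that it is *stable*. Let the feasible set be closed and bounded in a reflexive space, and let the objective be compactly Lipschitz with one weighted sum bounded below. We add to it $\lambda(\psi+\ell)$ in the direction of an order unit. Here $\psi$ is a fixed bounded locally Lipschitz function, possibly zero, and $\ell$ runs through a ball of the dual space, however small.

If the stationary points of the perturbed problems are weakly efficient up to $o(\lambda)$, then (VP) itself has an efficient solution (Theorem 3.6). No kernel appears in this statement, and the range may be any Banach space ordered by a closed, pointed, convex cone with nonempty interior. The order $o(\lambda)$ is sharp. For $\psi=0$, every invex function with a bounded kernel has error $O(\lambda)$, although it may have no solution. If the kernel is also continuous and vanishes on the diagonal, and the problem is well posed, the error is $o(\lambda)$ (Proposition 4.1 and Example 4.5).

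The closest earlier ideas are the following. Phu and An [18] and Barron, Goebel and Jensen [1] studied generalized convexity under small linear perturbations, within the class of quasiconvex functions. By Correa, Jofré and Thibault [8], a lower semicontinuous function on a reflexive space is convex if the stationary points of *all* its linear perturbations are global minimizers. The scalar case of our theorem with $\psi=0$ and zero error is close to these works. Variational principles [20], [10] solve suitably perturbed problems, whereas we solve the given one. Our proof uses Ekeland's principle [9], a greedy selection in the manner of Brezis and Browder [5], and a Kadec–Klee argument modelled on the theory of nearest points [15].

Section 2 fixes the notation. Section 3 contains the main result. In Section 4 we apply it to invex functions, test its hypotheses, and prove a second existence theorem for functions with closed range.

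## 2 Preliminaries

Let $X,Y$ be real Banach spaces, $K\subset X$ a nonempty closed set, and $P\subset Y$ a closed, pointed, convex cone. We fix $e\in\operatorname{int}P$. For $f:X\to Y$ we consider

$$
\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{VP}
$$

We write $v\le w$ if $w-v\in P$, and $v\ll w$ if $w-v\in\operatorname{int}P$. Let $P^*$ be the dual cone and put

$$
B=\{\omega\in P^*:\omega(e)=1\},\qquad \varphi(v)=\max_{\omega\in B}\omega(v).
$$

The set $B$ is bounded and weak\* compact, and it generates $P^*$. The function $\varphi$ (see [11]) is continuous, sublinear and nondecreasing, and $\varphi(v+te)=\varphi(v)+t$. Moreover, $\varphi(v)\le0$ iff $v\le0$, and $\varphi(v)<0$ iff $v\ll0$.

A point $y\in K$ is **weakly efficient** if no $x\in K$ has $f(x)\ll f(y)$. Equivalently, its **inefficiency**

$$
I_f(y)=\sup_{x\in K}\big(-\varphi(f(x)-f(y))\big)\ \ge 0
$$

vanishes. It is **efficient** if $x\in K$ and $f(x)\le f(y)$ imply $f(x)=f(y)$. It is **strictly efficient** (compare [2]) if, for all sequences $(z_n)\subset K$,

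$$
\limsup_n\varphi(f(z_n)-f(y))\le0\quad\Longrightarrow\quad\limsup_n\varphi(f(y)-f(z_n))\le0 .
$$

Strict efficiency implies efficiency, which implies weak efficiency. The **sections** of (VP) are the sets

$$
S(w)=\{x\in K: f(x)\ll w\},\qquad w\in Y.
$$

We denote by $\theta^0(y;d)$ the Clarke directional derivative of a locally Lipschitz real function $\theta$, and by $T_K(y)$ the Clarke tangent cone [7]. The first is continuous and sublinear in $d$. The second is a closed convex cone. If $d\in T_K(y)$ and $t_n\downarrow0$, there are $d_n\to d$ with $y+t_nd_n\in K$.

**Definition 2.1** *A function $g:X\to Y$ is* **compactly Lipschitz** *at $y$ if it is Lipschitz near $y$ and, whenever $d\in X$, $x_n\to y$ and $t_n\downarrow0$, the sequence $t_n^{-1}[g(x_n+t_nd)-g(x_n)]$ has a norm convergent subsequence.*

**Remark 2.2** The notion is due to Thibault [21]; see also [17, Section 3.1.3]. It includes the strongly compactly Lipschitz functions of [19], the $C^1$ functions and, if $\dim Y<\infty$, all locally Lipschitz functions. It is preserved by sums.

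**Lemma 2.3** *Let $g$ be compactly Lipschitz at $y$, and put*

$$
s_g(y;d)=\limsup_{x\to y,\ t\downarrow0}\varphi\Big(\frac{g(x+td)-g(x)}{t}\Big).
$$

*Then $s_g(y;d)=\max_{\omega\in B}(\omega\circ g)^0(y;d)$. In particular, $s_g(y;\cdot)$ is continuous and sublinear.*

**PROOF.** Since $\omega\le\varphi$, we have $(\omega\circ g)^0(y;d)\le s_g(y;d)$ for all $\omega\in B$. Take difference quotients that realize the upper limit and converge to some $v\in Y$. If $\omega\in B$ satisfies $\omega(v)=\varphi(v)$, then $(\omega\circ g)^0(y;d)\ge\omega(v)=s_g(y;d)$. ■

We will use two classical results.

- *Ekeland's principle* [9]. Let $G$ be continuous and bounded below on $K$, let $x_0\in K$ and let $\kappa>0$. There is $y\in K$ with $G(y)\le G(x_0)$ and $G(y)\le G(x)+\kappa\|x-y\|$ for all $x\in K$.
- *Troyanski's theorem* [23]. A reflexive space has an equivalent locally uniformly convex norm $|\cdot|$. For such a norm, $y_k\to z$ weakly and $|y_k|\to|z|$ imply $y_k\to z$ in norm.

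## 3 Existence of efficient solutions

**Definition 3.1** *Let $g:X\to Y$ be compactly Lipschitz at every point of $K$.*

(1) *A point $y\in K$ is* **stationary** *for $g$ if for each $d\in T_K(y)$ there is $\omega\in P^*\setminus\{0\}$ with $(\omega\circ g)^0(y;d)\ge0$. By Lemma 2.3, this means that $s_g(y;\cdot)\ge0$ on $T_K(y)$.*

(2) *The function $g$ is $P$-***invex** *with kernel $\eta:K\times K\to X$ if $\eta(x,y)\in T_K(y)$ and*

$$
(\omega\circ g)^0(y;\eta(x,y))\le\omega(g(x)-g(y))\qquad(x,y\in K,\ \omega\in P^*).
$$

Taking $d=\eta(x,y)$, we see that the stationary points of a $P$-invex function are weakly efficient.

**Remark 3.2** In [19, Theorem 3.9], $X$ is reflexive, $K$ is closed, convex and bounded, and $f$ is $P$-invex with a continuous kernel satisfying $\eta(x,x)=0$. In addition, the sets

$$
\Phi(x,\omega)=\{y\in K:(\omega\circ f)^0(x;\eta(y,x))<0\}
$$

are assumed convex for $\omega\in P^*\setminus\{0\}$. Now $\Phi(x,\omega)$ contains every $y$ with $\omega(f(y))<\omega(f(x))$, and it does not contain $x$. Hence $x$ never lies between two points at which $\omega\circ f$ is smaller. So $\omega\circ f$ is quasiconvex and continuous, hence weakly lower semicontinuous, and its minimizers are weakly efficient. That theorem thus follows from the direct method.

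For the rest of the paper, except where stated otherwise, we assume:

**(H)** *$X$ is reflexive, $K$ is closed and bounded, $f$ is compactly Lipschitz at every point of $K$, and $\bar\omega\circ f$ is bounded below on $K$ for some $\bar\omega\in B$.*

Then $\varphi\circ f$ is bounded below on $K$, and $I_f$ is finite.

**Definition 3.3** *A* **regularizer** *is a locally Lipschitz function $\psi:X\to\mathbb R$ that is bounded on $K$. Fix a regularizer $\psi$, a number $r>0$, and $w\in Y$ with $S(w)\ne\emptyset$. For $\lambda>0$ and $\ell\in X^*$ put*

$$
f_{\lambda,\ell}(x)=f(x)+\lambda\big(\psi(x)+\ell(x)\big)e .
$$

*The* **error of stationarity** *is*

$$
\gamma(\lambda)=\sup\big\{I_{f_{\lambda,\ell}}(y):\ \|\ell\|\le r,\ y\in S(w)\text{ stationary for }f_{\lambda,\ell}\big\},
$$

*with $\sup\emptyset=0$.*

In particular, $\gamma(\lambda)=0$ if all the functions $f_{\lambda,\ell}$ with $\|\ell\|\le r$ are $P$-invex, each with its own kernel.

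We fix a norm $|\cdot|$ as in Troyanski's theorem, scaled so that $|x|\le\frac r2\|x\|$. The first lemma finds stationary points at which the perturbation almost attains its norm.

**Lemma 3.4** *Let $S(w')\ne\emptyset$ and $0<\delta\le1$. For every sufficiently small $\lambda>0$ there are $y\in S(w')$ and $\ell\in X^*$ such that $y$ is stationary for $f_{\lambda,\ell}$ and*

$$
\ell(d)\le(1+\delta)|d|\quad(d\in X),\qquad \ell(y)\ge(1-\delta)|y| . \tag{1}
$$

*In particular, $\|\ell\|\le r$.*

**PROOF.** Take $x_0\in S(w')$ and put $g=f+\lambda\psi e$. The function

$$
G(x)=\varphi(g(x)-w')+\lambda|x|=\varphi(f(x)-w')+\lambda(\psi(x)+|x|)
$$

is continuous and bounded below on $K$. Ekeland's principle gives $y\in K$ with

$$
G(y)\le G(x_0),\qquad G(y)\le G(x)+\lambda\delta|x-y|\quad(x\in K).
$$

Since $\varphi(f(x_0)-w')<0$ and $\psi+|\cdot|$ is bounded on $K$, the first inequality gives $y\in S(w')$ for small $\lambda$.

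Put $h(x)=|x|+\delta|x-y|$. The second inequality and the subadditivity of $\varphi$ give

$$
0\le\varphi(g(x)-g(y))+\lambda\big(h(x)-h(y)\big)\qquad(x\in K).
$$

For $d\in T_K(y)$ take $x=y+t_nd_n\in K$ with $t_n\downarrow0$ and $d_n\to d$. Dividing by $t_n$, and using that $g$ and $h$ are Lipschitz near $y$, we obtain

$$
-\lambda^{-1}s_g(y;d)\le h'(y;d)\qquad(d\in T_K(y)).
$$

The left side is superlinear on the convex cone $T_K(y)$. The right side is continuous and sublinear on $X$. By the sandwich form of the Hahn–Banach theorem there is $\ell\in X^*$ with

$$
\ell\le h'(y;\cdot)\ \text{ on }X,\qquad s_g(y;\cdot)+\lambda\ell\ge0\ \text{ on }T_K(y).
$$

As $s_{f_{\lambda,\ell}}(y;\cdot)=s_g(y;\cdot)+\lambda\ell$, the point $y$ is stationary for $f_{\lambda,\ell}$. Finally, $h'(y;d)\le(1+\delta)|d|$ and $h'(y;-y)=-(1-\delta)|y|$, which gives (1). ■

The second lemma takes the place of weak lower semicontinuity.

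**Lemma 3.5** *Let $\delta_k\in(0,1]$ tend to $0$, and let $y_k\in K$ and $\ell_k\in X^*$ satisfy (1) with $\delta=\delta_k$. If*

$$
(\psi+\ell_k)(y_j)\ge(\psi+\ell_k)(y_k)-\delta_k\qquad\text{whenever } j>k, \tag{2}
$$

*then $(y_k)$ has a norm convergent subsequence.*

**PROOF.** Pass to a subsequence with $y_k\to z$ weakly, $\psi(y_k)\to a$ and $|y_k|\to b$. Letting $j\to\infty$ in (2) and using (1), we get

$$
a+(1+\delta_k)|z|\ \ge\ a+\ell_k(z)\ \ge\ \psi(y_k)+(1-\delta_k)|y_k|-\delta_k .
$$

Letting $k\to\infty$ gives $|z|\ge b$. Also $|z|\le b$, by weak lower semicontinuity of the norm. Hence $y_k\to z$ in norm. ■

We can now prove the main result. In part (b), $(f,\psi+\ell)$ is the objective with one additional criterion, ordered by the cone $P\times\mathbb R_+$.

**Theorem 3.6** *Assume (H), and let $\psi,r,w$ be as in Definition 3.3.*

(a) *If $\displaystyle\liminf_{\lambda\downarrow0}\gamma(\lambda)/\lambda=0$, then $S(w)$ contains a strictly efficient solution of (VP).*

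(b) *Suppose that, whenever $\|\ell\|\le r$, every point of $S(w)$ that is stationary for $(f,\psi+\ell)$ is weakly efficient for $(f,\psi+\ell)$. Then $S(w)$ contains a weakly efficient solution of (VP).*

**PROOF.** Put $\delta_k=1/k$ and $w_1=w$.

(a) We construct a sequence $w_1\gg w_2\gg\cdots$ with nonempty sections. Given $w_k$, let

$$
m_k=\sup\{\varphi(w_k-f(x)):x\in S(w_k)\}\in(0,\infty].
$$

Choose $x_k\in S(w_k)$ and $\tau_k\in(0,\delta_k)$ with

$$
\varphi(w_k-f(x_k))\ge\min\{1,m_k/2\},\qquad w_k':=f(x_k)+\tau_ke\ll w_k. \tag{3}
$$

By the hypothesis and Lemma 3.4, there are $\lambda_k\in(0,1)$, $\ell_k\in X^*$ and $y_k\in S(w_k')\subset S(w)$ such that:

- $\gamma(\lambda_k)\le\delta_k\lambda_k/2$;
- (1) holds with $\delta=\delta_k$;
- $y_k$ is stationary for $f_{\lambda_k,\ell_k}$.

Choose $\varepsilon_k\in(0,\delta_k\lambda_k/2)$ so small that

$$
w_{k+1}:=f(y_k)+\varepsilon_ke\ll w_k'.
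$$

Then $y_k\in S(w_{k+1})$, and the construction continues.

If $j>k$, then $y_j\in S(w_{k+1})$, so $\varphi(f(y_j)-f(y_k))<\varepsilon_k$. The definition of $\gamma$ gives

$$
\varphi(f(y_j)-f(y_k))+\lambda_k\big[(\psi+\ell_k)(y_j)-(\psi+\ell_k)(y_k)\big]\ge-\gamma(\lambda_k).
$$

These two inequalities imply (2). By Lemma 3.5, a subsequence $(y_{k_i})$ converges in norm to some $\bar x\in K$.

Since $P$ is closed, $f(\bar x)\le w_{k+1}\ll w_k$ for every $k$. In particular, $\bar x\in S(w)$. Moreover $w_{k_i+1}\to f(\bar x)$, so the nonincreasing sequence $\varphi(w_k-f(\bar x))$ tends to $0$. From $f(\bar x)\le w_k'$ we get

$$
\varphi(w_k-f(x_k))\le\varphi(w_k-f(\bar x))+\tau_k\longrightarrow0 .
$$

By (3), $m_k\to0$.

Now let $(z_n)\subset K$ satisfy $\limsup_n\varphi(f(z_n)-f(\bar x))\le0$. For each $k$ we have $z_n\in S(w_k)$ for large $n$, and then

$$
\varphi(f(\bar x)-f(z_n))\le\varphi(w_k-f(z_n))\le m_k .
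$$

Hence $\limsup_n\varphi(f(\bar x)-f(z_n))\le0$, and $\bar x$ is strictly efficient.

(b) Suppose that $I_f>0$ on $S(w)$. Given $w_k\le w$ with $S(w_k)\ne\emptyset$, take $\lambda_k$, $\ell_k$ and $y_k\in S(w_k)$ from Lemma 3.4, with $\delta=\delta_k$. Put

$$
w_{k+1}=f(y_k)-\tfrac12I_f(y_k)\,e .
$$

Then $w_{k+1}\ll w_k$, and $S(w_{k+1})\ne\emptyset$ by the definition of $I_f$.

For $\omega\in B$, the function $\omega\circ f_{\lambda_k,\ell_k}$ is the weighted sum of $(f,\psi+\ell_k)$ with weight $(\omega,\lambda_k)$. So $y_k$ is stationary for $(f,\psi+\ell_k)$, and therefore weakly efficient for it. For $j>k$ we have $f(y_j)\ll f(y_k)$, whence $(\psi+\ell_k)(y_j)\ge(\psi+\ell_k)(y_k)$.

By Lemma 3.5, $(y_k)$ has a norm cluster point $\bar x\in K$. We have $f(\bar x)\le f(y_k)$ for all $k$, so $\bar x\in S(w)$ and $I_f(\bar x)\le I_f(y_k)$. On the other hand,

$$
\bar\omega(f(y_{k+1}))\le\bar\omega(f(y_k))-\tfrac12I_f(y_k),
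$$

and $\bar\omega\circ f$ is bounded below. Thus $I_f(y_k)\to0$ and $I_f(\bar x)=0$, a contradiction. ■

**Remark 3.7** In a Hilbert space, take $\psi=\|\cdot-a_0\|^2$. Up to constants, the functions $\psi+\ell$ are the functions $\|\cdot-a\|^2$ with $a$ near $a_0$. Under (H), part (b) therefore gives a weakly efficient solution whenever the problem with the additional criterion $\|x-a\|^2$ is invex for all $a$ in some ball. The ball may be arbitrarily small and may lie anywhere.

**Remark 3.8** The theorem fails in every nonreflexive space. Take the closed unit ball for $K$, take $\psi=0$, and take for $f$ a functional that does not attain its norm [13]. Then $\gamma\equiv0$, and (VP) has no solution.

## 4 Invex functions and examples

Let $f$ be $P$-invex with kernel $\eta$, and let $y$ be stationary for $f_{\lambda,\ell}$, where $\|\ell\|\le r$. For $x\in K$ write $\eta=\eta(x,y)$. There is $\omega\in B$ with

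$$
0\le(\omega\circ f_{\lambda,\ell})^0(y;\eta)\le\varphi(f(x)-f(y))+\lambda\big(\psi^0(y;\eta)+\ell(\eta)\big). \tag{4}
$$

Consequently,

$$
\varphi\big(f_{\lambda,\ell}(x)-f_{\lambda,\ell}(y)\big)\ge\lambda\Big[\psi(x)-\psi(y)-\psi^0(y;\eta)-r\|\eta-(x-y)\|\Big]. \tag{5}
$$

We call (VP) **well posed** if two conditions hold:

- every sequence $(x_n)\subset K$ with $I_f(x_n)\to0$ has a norm convergent subsequence;
- $f(x)\le f(y)$, with $x\in K$ and $y$ weakly efficient, implies $x=y$.

For $Y=\mathbb R$ this is Tykhonov well-posedness.

**Proposition 4.1** *Assume (H). Let $f$ be $P$-invex with a kernel bounded in norm by $M$, and let $\psi=0$. Then*

$$
\gamma(\lambda)\le\lambda r(M+\operatorname{diam}K).
$$

*If, moreover, $\eta$ is continuous, $\eta(x,x)=0$ and (VP) is well posed, then $\gamma(\lambda)=o(\lambda)$.*

**PROOF.** The first assertion follows from (5). If the second fails, there are $c>0$, $\lambda_n\downarrow0$, $\|\ell_n\|\le r$, points $y_n$ stationary for $f_{\lambda_n,\ell_n}$, and $x_n\in K$ with

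$$
\varphi(f(x_n)-f(y_n))+\lambda_n\ell_n(x_n-y_n)\le-c\lambda_n .
$$

By (5), $r\|\eta(x_n,y_n)-(x_n-y_n)\|\ge c$. By (4), $I_f(y_n)\le\lambda_nrM$. Also $\varphi(f(x_n)-f(y_n))\le\lambda_nr\operatorname{diam}K$, so

$$
I_f(x_n)\le I_f(y_n)+\lambda_nr\operatorname{diam}K\longrightarrow0 .
$$

Along a subsequence, $x_n\to x$ and $y_n\to y$, with $f(x)\le f(y)$ and $I_f(y)=0$. Hence $x=y$ and $\eta(x_n,y_n)-(x_n-y_n)\to0$, a contradiction. ■

We give three consequences of Theorem 3.6. The first is a condition on the kernel alone.

**Corollary 4.2** *Assume (H), and let $f$ be $P$-invex with kernel $\eta$. Suppose that there are a regularizer $\psi$ and $r>0$ with*

$$
\psi(x)-\psi(y)-\psi^0(y;\eta(x,y))\ge r\|\eta(x,y)-(x-y)\|\qquad(x,y\in K).
$$

*Then every nonempty section contains a strictly efficient solution.*

**PROOF.** By (5), $\gamma\equiv0$. ■

The convex case is $\eta(x,y)=x-y$ and $\psi=0$. For a nonconvex case, let $E$ be an infinite-dimensional Hilbert space, and put

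$$
K=\{(t,z)\in\mathbb R\times E:0\le t\le1-\|z\|^2\},\qquad f(t,z)=F(t+\|z\|^2,z),
$$

where $F$ is $C^1$ and $P$-convex. The map $(t,z)\mapsto(t+\|z\|^2,z)$ carries the convex set $K$ onto a convex set. Pulling back segments shows that $f$ is $P$-invex with kernel

$$
\eta\big((t',z'),(t,z)\big)=\big(t'-t+\|z'-z\|^2,\ z'-z\big).
$$

The corollary applies with $\psi(t,z)=\|z\|^2$ and $r=1$. This class includes $f(t,z)=-t-\|z\|^2$, which is neither quasiconvex nor weakly lower semicontinuous.

When the kernels are bounded, a nonmeager set of perturbations is enough.

**Corollary 4.3** *Assume (H), and let $\psi$ be a regularizer. Suppose that, for every $\ell$ in a nonmeager subset of $X^*$, the function $(f,\psi+\ell)$ is $(P\times\mathbb R_+)$-invex with some bounded kernel, which may depend on $\ell$. Then every nonempty section contains a strictly efficient solution.*

**PROOF.** For $M\in\mathbb N$, let $A_M$ be the set of those $\ell$ for which there is a kernel bounded by $M$. We claim that $A_M$ is closed.

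Let $\ell_n\in A_M$ converge to $\ell$, with kernels $\eta_n$, and fix $x,y\in K$. A subsequence of $\eta_n(x,y)$ converges weakly to some $\eta(x,y)\in T_K(y)$ of norm at most $M$. Along it, $\ell_n(\eta_n(x,y))\to\ell(\eta(x,y))$. Clarke derivatives are weakly lower semicontinuous in the direction, so the invexity inequalities pass to the limit. Thus $\ell\in A_M$.

Since $\bigcup_MA_M$ is nonmeager, some $A_M$ contains a closed ball, with centre $\ell_0$ and radius $r>0$. Then $f+\lambda(\psi+\ell_0+\ell)e$ is $P$-invex for all $\lambda>0$ and $\|\ell\|\le r$. Theorem 3.6(a) applies with the regularizer $\psi+\ell_0$. ■

The third consequence says that, for coercive potential equations, uniqueness and continuous dependence imply existence. We assume no monotonicity and no compactness.

**Corollary 4.4** *Let $X$ be reflexive. Let $\theta\in C^1(X)$ be bounded below, with $\theta(x)\to\infty$ as $\|x\|\to\infty$. If $\theta':X\to X^*$ is a homeomorphism onto its image, then $\theta$ attains its minimum.*

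**PROOF.** Take $w>\inf\theta$ and a closed ball $K$ whose interior contains $\{\theta\le w+1\}$. Let $\psi=0$, $r=1$ and $\lambda\operatorname{diam}K<1$. If $\|\ell\|\le1$ and $y\in S(w)$ is stationary for $\theta+\lambda\ell$, then $\theta'(y)=-\lambda\ell$.

Apply Ekeland's principle on $K$ with $\kappa=1/n$, starting from a minimizing sequence of $\theta+\lambda\ell$ whose values do not exceed the value at $y$. We obtain a minimizing sequence $(x_n)$ with $\theta(x_n)<w+1$. These points are interior, so $\|\theta'(x_n)+\lambda\ell\|\le1/n$.

Thus $\theta'(x_n)\to\theta'(y)$, and $x_n\to y$. So $y$ minimizes $\theta+\lambda\ell$ on $K$, that is, $\gamma(\lambda)=0$. Theorem 3.6(a) gives a minimizer of $\theta$ on $K$, and it is a global one. ■

The next two examples are scalar, with $P=\mathbb R_+$ and $\psi=0$.

**Example 4.5** *The error $O(\lambda)$ is not enough.* Let $X=L^2(\mathbb R)$, and let $b\ge0$ be a nonzero smooth function supported in $[0,1]$. Put

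$$
b_s=b(\cdot-s),\qquad K=\{b_s:s\ge0\},\qquad f(x)=\int_0^\infty \exp(-t)\,x(t)\,dt .
$$

The set $K$ is a closed, bounded, smoothly embedded half-line, and $f(b_s)=c\exp(-s)$ with $c>0$. So $f$ has no minimizer on $K$. With $\dot b_s=-b'(\cdot-s)\in T_K(b_s)$, it is invex with kernel

$$
\eta(b_\sigma,b_s)=\big(1-\exp(s-\sigma)\big)_+\,\dot b_s .
$$

This kernel is bounded and continuous, and it vanishes on the diagonal. By Proposition 4.1, $\gamma(\lambda)=O(\lambda)$.

**Example 4.6** *A residual set of perturbations is not enough.* Let $K$ be the closed unit ball of $L^2(0,1)$, and let

$$
f(x)=\int_0^1t\,\big(x(t)-\tfrac12\big)^2dt+1-\|x\|^2 .
$$

Then $f>0$ on $K$. The unit vectors $\frac12+c_n\sqrt n\,\mathbf 1_{(0,1/n)}$, with suitable $c_n\in(0,1)$, show that $\inf_Kf=0$. So there is no minimizer.

A point $x\in K$ is stationary for $f+\lambda\ell$ iff

$$
2(t-\mu)x(t)=t-\lambda\ell(t)\quad\text{a.e.} \tag{6}
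$$

for some $\mu\le1$, with $\mu=1$ if $\|x\|<1$. If $\mu\le0$, the Lagrangian $f+\lambda\ell+(1-\mu)(\|\cdot\|^2-1)$ is convex, and $x$ is a global minimizer on $K$.

For $\ell=0$, equation (6) has no solution in $L^2$ when $0<\mu\le1$. Hence $f$ has no stationary point. Let $\pi$ be the metric projection onto $K$ and put $d(y)=\pi(y-\nabla f(y))-y$. Then $d(y)\in T_K(y)$ and $\langle\nabla f(y),d(y)\rangle<0$. So $f$ is invex with kernel

$$
\eta(x,y)=\frac{(f(y)-f(x))_+}{|\langle\nabla f(y),d(y)\rangle|}\,d(y),
$$

which is continuous and vanishes on the diagonal. All the hypotheses of [19, Theorem 3.9] hold, except the convexity of the sets $\Phi(x,\omega)$.

Now let $N_n$ be the set of those $\ell$ for which (6) holds with some $\lambda\in[1/n,n]$, $\mu\in[0,1]$ and $x\in K$. It is closed, because $K$ is weakly compact. For $\ell\in N_n$ we have $\lambda\ell-\mu=(t-\mu)(1-2x)$. Hence, on every interval $J\subset[0,1]$ of length $h$ that contains $\mu$, the distance in $L^2(J)$ from $\ell$ to the constants is at most $3nh$.

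Let $\ell_0$ be Lipschitz with constant $L$, let $\varepsilon>0$, and put $\ell=\ell_0+\varepsilon\sin(2\pi mt)$ and $h=1/m$. On each interval $[jh,(j+1)h]$, the distance from $\ell$ to the constants is at least $\varepsilon\sqrt{h/2}-Lh^{3/2}$. This exceeds $3nh$ for large $m$. Therefore $N_n$ is nowhere dense.

For every $\ell$ in the residual set $X^*\setminus\bigcup_nN_n$ and every $\lambda>0$, all stationary points of $f+\lambda\ell$ are thus global minimizers, although $f$ has no minimizer.

We finish with a case in which no perturbation is needed. Recall that $P$ is **normal** if its order intervals are norm bounded. Then $\max_{\omega\in B}|\omega(v)|$ is an equivalent norm on $Y$.

**Theorem 4.7** *Assume (H). Suppose that $P$ is normal, $Y^*$ is separable, $f$ is $P$-invex with a bounded kernel, and $f(K)$ is norm closed and bounded. Then every nonempty section $S(w)$ contains an efficient solution.*

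**PROOF.** Let $(\omega_n)_{n\ge1}$ be norm dense in $B$, and put $\omega_0=\sum_n2^{-n}\omega_n\in B$. This functional is strictly positive on $P\setminus\{0\}$. Starting from $w_1=w$, choose $x_k\in S(w_k)$ and $\tau_k\in(0,1/k)$ with

$$
\omega_0(f(x_k))\le\inf_{S(w_k)}\omega_0\circ f+\frac1k,\qquad w_{k+1}:=f(x_k)+\tau_ke\ll w_k. \tag{7}
$$

On $B$ define

$$
u(\omega)=\inf_k\omega(w_k)=\lim_k\omega(f(x_k)).
$$

This function is bounded, weak\* upper semicontinuous and norm Lipschitz, and $u(\omega_0)=\sum_n2^{-n}u(\omega_n)$. Put $\Psi(v)=\sup_{\omega\in B}(\omega(v)-u(\omega))$. It is a convex Lipschitz function on $Y$.

*We first show that $\inf_K\Psi\circ f\le0$.* Let $M$ bound the kernel, let $\kappa>0$, and let $y$ be given by Ekeland's principle for $\Psi\circ f$ with constant $\kappa$. A subsequence of $\eta(x_k,y)$ converges weakly to some $d\in T_K(y)$ with $\|d\|\le M$. By invexity,

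$$
(\omega\circ f)^0(y;d)\le u(\omega)-\omega(f(y))\qquad(\omega\in B).
$$

Take $t_n\downarrow0$ and $d_n\to d$ with $y+t_nd_n\in K$. Since $f$ is compactly Lipschitz, we may assume that $t_n^{-1}[f(y+t_nd_n)-f(y)]$ converges to some $v\in Y$. Then $\omega(v)\le(\omega\circ f)^0(y;d)$ for $\omega\in B$, so $\Psi(f(y)+v)\le0$. By convexity,

$$
\Psi(f(y))\le\Psi(f(y+t_nd_n))+\kappa t_n\|d_n\|\le(1-t_n)\Psi(f(y))+\kappa t_n\|d_n\|+o(t_n).
$$

Hence $\Psi(f(y))\le\kappa M$, and the claim follows.

*Next we show that $u$ is weak\* continuous.* Choose $y_j\in K$ with $\Psi(f(y_j))\le1/j$. For fixed $k$ we have $f(y_j)\le w_{k+1}+e/j$, so $y_j\in S(w_k)$ for large $j$. By (7), $\liminf_j\omega_0(f(y_j))\ge u(\omega_0)$.

The numbers

$$
a_{nj}=u(\omega_n)+1/j-\omega_n(f(y_j))
$$

are nonnegative, and therefore $\sum_n2^{-n}a_{nj}\to0$ as $j\to\infty$. So $\omega_n(f(y_j))\to u(\omega_n)$ for every $n$. By density and boundedness, $\omega(f(y_j))\to u(\omega)$ for every $\omega\in B$. Thus

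$$
u(\omega)=\sup_j\big(\omega(f(y_j))-1/j\big),
$$

and $u$ is also weak\* lower semicontinuous.

By Dini's theorem, $\omega(w_k)\to u(\omega)$ uniformly on $B$. Since $P$ is normal, $(w_k)$ and $(f(x_k))$ converge in norm to a common limit. Since $f(K)$ is closed, this limit is $f(\bar x)$ for some $\bar x\in K$, and $\bar x\in S(w)$.

If $x\in K$ and $f(x)\le f(\bar x)$, then $x\in S(w_k)$ for all $k$. By (7), $\omega_0(f(x))\ge\omega_0(f(\bar x))$. Hence $f(x)=f(\bar x)$. ■

**Remark 4.8** The theorem applies, for instance, to the space $Y=c$ of convergent sequences with its natural order. There a closed bounded range alone gives nothing, and the reflexivity of $X$ is essential. Indeed, let $K$ be the unit ball of $c_0$, let $e=(1,1,\dots)$, and put

$$
f(x)=x+\Big(\sum_n2^{-n}x_n\Big)e .
$$

This map is a linear isomorphic embedding of $c_0$ into $c$. So $f(K)$ is closed and bounded, and $f$ is invex with the bounded kernel $x-y$. Every $x\in K$ has a coordinate larger than $-1$. Lowering that coordinate gives $x'\in K$ with $f(x')\ll f(x)$, so no point is weakly efficient.

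**Conclusions:** For compactly Lipschitz problems satisfying (H), efficient solutions exist as soon as the optimality of stationary points survives small perturbations to first order. This replaces the convexity hypothesis of [19] by a condition that also admits functions which are not weakly lower semicontinuous. The order $o(\lambda)$, the use of a full ball of perturbations and the reflexivity of the space cannot be relaxed in the ways tested by Examples 4.5 and 4.6 and Remark 3.8. We have proved the condition necessary only for well-posed invex problems with a bounded continuous kernel that vanishes on the diagonal. We have not decided whether Theorem 4.7 holds without the separability of $Y^*$, for example for $Y=C[0,1]$.
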